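# A One-Supermartingale Proof of Convergence for Asynchronous Broadcast-Based Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Nedić's asynchronous broadcast algorithm for minimizing a sum of convex functions over a common closed convex set. The network is connected, its links fail in an i.i.d. manner, and each agent's stepsize is the reciprocal of its own number of updates. We give a short proof that, when a minimizer exists, all agents converge almost surely to the same minimizer. We assume bounded subgradients, and subgradient errors with bounded conditional second moments whose conditional means have norm at most $\mu_k$, where $\sum_k\mu_k/k<\infty$. One nonnegative supermartingale yields both agreement and optimality, so that no weight matrices, eigenvalue estimates or separate consensus analysis are needed. The result contains both of Nedić's almost sure convergence statements and removes the compactness assumption from the one for biased errors. The same proof allows the subgradients and the noise to grow linearly.

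## I. INTRODUCTION

In many networks, agents must minimize the sum of their private convex objectives with no coordinator and no common clock. Nedić [5] gave an algorithm for this task based on the broadcast scheme of [2]. An agent wakes up at random and broadcasts its iterate. Each neighbor that hears it mixes that iterate with its own and takes a projected stochastic subgradient step. The main theorem of [5], Proposition 1 there, states that with stepsizes determined by local update counts and with unbiased errors, the agents converge almost surely to a common optimal point. Proposition 2 there allows biased errors when the constraint set is compact.

In this paper, we prove both statements by one short argument. The proof in [5] first establishes agreement among the agents, using an eigenvalue bound for the random weight matrices, a coordinatewise recursion, and two applications of the Robbins–Siegmund theorem. A third application gives optimality, and the stepsizes are controlled through the law of the iterated logarithm. The agreement stage can be removed entirely. In expectation, mixing lowers the sum of the squared distances to an optimal point by at least a multiple of $d^2$, where $d$ is the disagreement among the agents. The disagreement costs only a multiple of $d/k$ in the $k$-th subgradient step. The net cost is therefore $O(1/k^2)$, whatever the value of $d$.

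A separate agreement stage also appears in later work. Lee and Nedić [4] use one for a gossip algorithm with the same stepsize rule. Aghajan and Touri [1] treat dependent random networks by estimating products of random matrices. Their theorem concerns unconstrained problems with exact subgradients and a common deterministic stepsize.

The ingredients of our argument have precedents. The expected decrease of a quadratic function under random averaging is analyzed by Touri and Nedić [9, Theorem 3]. Wu, Yin and Dai [10, Proposition 4] use such a decrease, through Young's inequality, to absorb the disagreement. They obtain mean-square bounds under linear growth, for a synchronous method with strongly convex objectives and a fixed doubly stochastic matrix. To our recollection, Srivastava and Nedić [8] also retain a negative disagreement term in a supermartingale relation, for a different asynchronous algorithm with noisy links. The normalization that produces our supermartingale is due to Robbins and Siegmund [6], and the passage from a subsequence to the whole sequence is the usual quasi-Fejér argument (see [3]). The sum of squared distances and the comparison of the stepsizes with deterministic ones are taken from [5].

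Our contribution is the resulting proof of the theorem of [5], which is simpler in three ways. First, the network enters through a symmetry and a triangle inequality along a path, with no spectral estimate or consensus lemma. Second, the stepsizes are handled by the strong law of large numbers and the variance of a binomial variable. Third, the stepsize fluctuations, the bias and the noise are collected in one summable coefficient, so that the biased and unbiased cases need only one proof. The constant-stepsize error bounds of [5] are separate results, and we do not treat them.

Section II gives the model and the assumptions. Section III contains elementary facts on the stepsizes and the mixing step. Section IV proves convergence, and Section V concludes.

**Notation.** We write $\|x\|$ for the Euclidean norm, $x^Ty$ for the inner product, $P_X$ for the Euclidean projection on $X$, and $\mathsf E$ for expectation. Relations between random variables are understood to hold with probability 1.

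## II. PROBLEM, ALGORITHM AND ASSUMPTIONS

The agents $V=\{1,\dots,m\}$, $m\ge2$, are the nodes of an undirected graph $(V,\mathscr E)$ without self-loops. Agent $i$ knows a function $f_i$, and the common goal is to

$$
\text{minimize } f(x)=\sum_{i=1}^m f_i(x)\qquad\text{subject to } x\in X\subseteq\mathbb R^n. \tag{1}
$$

We denote the optimal value by $f^*$ and the optimal set by $X^*$.

### A. Broadcast Optimization Algorithm

The agents wake up at the ticks of independent Poisson clocks of rate 1. Thus the agent $I_k$ that makes the $k$-th broadcast is uniformly distributed on $V$. Let $J_k$ be the set of its neighbors that hear the broadcast. Agents $i\notin J_k$ keep $x_k^i=x_{k-1}^i$, while each $i\in J_k$ computes

$$
v_k^i=\beta x_{k-1}^{I_k}+(1-\beta)x_{k-1}^i,\qquad
x_k^i=P_X\Big[v_k^i-\frac1{\Gamma_k(i)}\big(\nabla f_i(v_k^i)+\epsilon_k^i\big)\Big]. \tag{2}
$$

Here $\beta\in(0,1)$ is fixed, $\nabla f_i$ is a measurable choice of subgradient, and $\epsilon_k^i$ is a random error. The counter $\Gamma_k(i)$ is the number of times $\ell\le k$ with $i\in J_\ell$, and $\Gamma_0(i)=0$. The initial points $x_0^i\in X$ are random with finite second moments.

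Let $\mathcal F_k$ be the $\sigma$-algebra generated by the initial points and by the broadcasts, receptions and errors up to time $k$. Let $\mathcal G_k=\sigma(\mathcal F_{k-1},I_k,J_k)$.

### B. Assumptions

The first four assumptions are those of the model in [5].

*Assumption 1:* The graph is connected. At each time, link $\{i,j\}\in\mathscr E$ works with probability $p_{ij}=p_{ji}>0$, independently of which agent broadcasts. The pair $(I_k,J_k)$ is independent of $\mathcal F_{k-1}$.

Setting $p_{ij}=0$ for $\{i,j\}\notin\mathscr E$, we have

$$
\mathsf P(I_k=j,\ i\in J_k\mid\mathcal F_{k-1})=\frac{p_{ij}}m,\qquad
\gamma_i:=\mathsf P(i\in J_k)=\sum_{j=1}^m\frac{p_{ij}}m>0. \tag{3}
$$

*Assumption 2:* The set $X$ is nonempty, closed and convex, and every $f_i$ is finite and convex on an open convex set containing $X$.

Hence $f_i$ is continuous and has subgradients on $X$, and these are bounded on compact subsets of $X$ [7, Theorems 10.1, 23.4 and 24.7].

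*Assumption 3:* There is a constant $C$ with $\|\nabla f_i(x)\|\le C$ for all $x\in X$ and $i\in V$. Without loss of generality, $C\ge1$.

*Assumption 4:* There is a constant $\nu\ge0$ with $\mathsf E[\|\epsilon_k^i\|^2\mid\mathcal G_k]\le\nu^2$ for all $k\ge1$ and $i\in J_k$.

The last assumption is the bias condition of [5, Proposition 2]. Unbiased errors satisfy it with $\mu_k=0$.

*Assumption 5:* There are deterministic $\mu_k\ge0$ with $\sum_k\mu_k/k<\infty$ and $\|\mathsf E[\epsilon_k^i\mid\mathcal G_k]\|\le\mu_k$ for all $k\ge1$ and $i\in J_k$.

By induction, all iterates lie in $X$ and have finite second moments.

We use two classical limit theorems. The strong law of large numbers states that averages of i.i.d. Bernoulli variables converge to their mean with probability 1. Doob's theorem states that a nonnegative supermartingale converges to a finite limit with probability 1.

## III. PRELIMINARIES

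### A. Alternative Representation of the Stepsize

If $i\in J_k$, then $\Gamma_k(i)=1+\Gamma_{k-1}(i)$. The stepsize in (2) therefore equals

$$
\alpha_{i,k}=\frac1{1+\Gamma_{k-1}(i)},
$$

which is defined for every $i$ and is $\mathcal F_{k-1}$-measurable. The next lemma collects the effects of stepsize fluctuation, bias and noise. Its short proof is in the Appendix.

*Lemma 1:* Let Assumption 1 hold, and let $\mu_k\ge 0$ satisfy $\sum_k\mu_k/k<\infty$. Define

$$
r_{i,k}=2\Big|\alpha_{i,k}-\frac1{k\gamma_i}\Big|+2\mu_k\alpha_{i,k}+\alpha_{i,k}^2 .
$$

Then $\sum_k r_{i,k}<\infty$ with probability 1 for every $i\in V$.

### B. Agent Disagreements

We measure the disagreement by $d_k=\max_i\|x_k^i-x_k^1\|$. An agent attaining this maximum is joined to agent 1 by a path with fewer than $m$ links. Hence some link $\{i,j\}$ has $\|x_k^i-x_k^j\|\ge d_k/m$. Counting this link in both directions gives

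$$
\beta(1-\beta)\sum_{i,j}\frac{p_{ij}}m\|x_k^i-x_k^j\|^2\ge 2c\,d_k^2,
\qquad c=\frac{\beta(1-\beta)}{m^3}\min_{\{i,j\}\in\mathscr E}p_{ij}>0. \tag{4}
$$

The left-hand side will arise from the identity

$$
\|\beta a+(1-\beta)b\|^2=\beta\|a\|^2+(1-\beta)\|b\|^2-\beta(1-\beta)\|a-b\|^2,\qquad a,b\in\mathbb R^n. \tag{5}
$$

Relation (10) of [5] uses only the convexity of the squared norm, which amounts to dropping the last term of (5). We keep that term.

## IV. CONVERGENCE RESULTS

Define

$$
U_k(z)=(C+\nu)^2+\sum_{i=1}^m\|x_k^i-z\|^2,\qquad
q_k=\frac{m^2}{ck^2}+\sum_{i=1}^m\gamma_i r_{i,k}.
$$

The constant in $U_k$ lets us bound every error term by a multiple of $U_{k-1}(z)$.

*Lemma 2:* Let Assumptions 1–5 hold. Then, for every $z\in X$ and $k\ge1$,

$$
\mathsf E[U_k(z)\mid\mathcal F_{k-1}]\le(1+q_k)U_{k-1}(z)-\frac2k\big(f(x_{k-1}^1)-f(z)\big)-c\,d_{k-1}^2. \tag{6}
$$

*Proof:* Write $x^i=x_{k-1}^i$, $d=d_{k-1}$ and $R=\sqrt{U_{k-1}(z)}\ge1$. Consider the event $\{I_k=j,\ i\in J_k\}$, and put $v=\beta x^j+(1-\beta)x^i$ and $g=\nabla f_i(v)$. By the convexity of the norm and Assumptions 3 and 4,

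$$
\|v-z\|\le R,\qquad \|g\|\le R,\qquad\|\nabla f_i(x^1)\|\le R,\qquad
\mathsf E[\|g+\epsilon_k^i\|^2\mid\mathcal G_k]\le R^2. \tag{7}
$$

Projecting on $X$ does not increase the distance to $z$. We expand the square and then replace $\alpha_{i,k}$ by $1/(k\gamma_i)$ in the term containing $g^T(v-z)$. Since $|g^T(v-z)|\le R^2$ and $R\le R^2$, this gives

$$
\begin{aligned}
\mathsf E[\|x_k^i-z\|^2\mid\mathcal G_k]
&\le\|v-z\|^2-2\alpha_{i,k}\,g^T(v-z)+2\alpha_{i,k}\mu_kR+\alpha_{i,k}^2R^2\\
&\le\|v-z\|^2-\frac2{k\gamma_i}\,g^T(v-z)+r_{i,k}R^2 .
\end{aligned}
$$

Since $\|v-x^1\|\le d$, the subgradient inequalities at $v$ and at $x^1$ yield

$$
g^T(v-z)\ge f_i(v)-f_i(z)\ge f_i(x^1)-f_i(z)-Rd .
$$

Applying (5) to $v-z=\beta(x^j-z)+(1-\beta)(x^i-z)$, we conclude that on this event

$$
\begin{aligned}
\mathsf E[\|x_k^i-z\|^2\mid\mathcal G_k]-\|x^i-z\|^2
\le{}&\beta\big(\|x^j-z\|^2-\|x^i-z\|^2\big)-\beta(1-\beta)\|x^i-x^j\|^2\\
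&-\frac2{k\gamma_i}\big(f_i(x^1)-f_i(z)-Rd\big)+r_{i,k}R^2 .
\end{aligned} \tag{8}
$$

The right-hand side is $\mathcal F_{k-1}$-measurable, and agents outside $J_k$ do not move. By (3), the conditional expected increment of $U_k(z)$ is therefore at most the sum over $i,j$ of these right-hand sides, weighted by $p_{ij}/m$. In this sum the first term cancels, because $p_{ij}=p_{ji}$. We use (4) for the second term and $\sum_jp_{ij}/m=\gamma_i$ for the last two, and obtain

$$
\mathsf E[U_k(z)\mid\mathcal F_{k-1}]-U_{k-1}(z)
\le-2cd^2-\frac2k\big(f(x^1)-f(z)\big)+\frac{2mRd}k+R^2\sum_{i=1}^m\gamma_ir_{i,k}.
$$

Since $2mRd/k\le cd^2+m^2R^2/(ck^2)$, the right-hand side is at most

$$
q_kR^2-\frac2k\big(f(x^1)-f(z)\big)-cd^2. \tag{9}
$$

As $R^2=U_{k-1}(z)$, this is (6). ∎

We now prove the main result.

*Proposition 1:* Let Assumptions 1–5 hold and let $X^*$ be nonempty. Then, with probability 1, the sequences $\{x_k^i\}$, $i\in V$, generated by (2) converge to a common random point of $X^*$.

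*Proof:* Fix $z\in X^*$ and set

$$
w_k=\frac2k\big(f(x_{k-1}^1)-f^*\big)+c\,d_{k-1}^2\ge0,\qquad Q_k=\prod_{\ell=1}^k(1+q_\ell),\qquad Q_0=1 .
$$

Both $w_k$ and $Q_k$ are $\mathcal F_{k-1}$-measurable. Dividing (6) by $Q_k$ shows that

$$
M_k=\frac{U_k(z)}{Q_k}+\sum_{\ell=1}^k\frac{w_\ell}{Q_\ell}
$$

is a nonnegative supermartingale, so it has a finite limit with probability 1. Its second term is nondecreasing and at most $M_k$, so each of its two terms has a finite limit. By Lemma 1, $Q_k$ increases to a finite limit. Hence, with probability 1,

$$
\sum_{k=1}^\infty w_k<\infty\qquad\text{and}\qquad U_k(z)\text{ converges.} \tag{10}
$$

Apply this to finitely many points of $X^*$ whose affine hull contains $X^*$. The function $z\mapsto U_k(z)-m\|z\|^2$ is affine. Therefore, outside a single null set, (10) holds for all $z\in X^*$ at once.

Fix an outcome outside that null set. By (10) the iterates are bounded and $d_k\to0$. Since $\sum_k1/k=\infty$, we also have $\liminf_kf(x_k^1)=f^*$. As $X$ is closed and $f$ is continuous on $X$, a subsequence of $\{x_k^1\}$ converges to some $x^*\in X^*$. Because $d_k\to0$, the sum $\sum_i\|x_k^i-x^*\|^2$ tends to 0 along this subsequence. This sum converges by (10) with $z=x^*$, so its limit is 0. ∎

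Taking $\mu_k=0$ gives Proposition 1 of [5]. If $X$ is compact, then Assumption 2 implies both Assumption 3 and $X^*\neq\emptyset$, which gives Proposition 2 of [5].

Apart from integrability, Assumptions 3 and 4 were used only to obtain (7). They can therefore be relaxed.

*Proposition 2:* Let Assumptions 1, 2 and 5 hold and let $X^*$ be nonempty. Suppose that, for some constants $C\ge1$ and $\nu\ge0$,

$$
\|\nabla f_i(x)\|\le C(1+\|x\|)\quad(x\in X,\ i\in V),\qquad
\mathsf E[\|\epsilon_k^i\|^2\mid\mathcal G_k]\le\nu^2(1+\|v_k^i\|)^2\quad(k\ge1,\ i\in J_k).
$$

Then the conclusion of Proposition 1 holds.

*Proof:* The iterates again have finite second moments, by induction. Fix $z\in X^*$ and let $K=1+\|z\|+C+\nu$. Every convex combination $u$ of the points $x_{k-1}^i$ satisfies

$$
(C+\nu)(1+\|u\|)\le(C+\nu)(1+\|z\|)+(C+\nu)\|u-z\|\le K\sqrt{U_{k-1}(z)} .
$$

Thus (7), and with it the bound (9), holds with $R=K\sqrt{U_{k-1}(z)}\ge1$. This gives (6) with $K^2q_k$ in place of $q_k$. These coefficients are still $\mathcal F_{k-1}$-measurable and summable with probability 1, so the proof of Proposition 1 applies. ∎

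## V. CONCLUSIONS

Under Assumptions 1–5 and the existence of a minimizer, the almost sure convergence of the broadcast algorithm follows from the single inequality (6). Keeping the decrease produced by mixing makes agreement a consequence of the same supermartingale that gives optimality. The argument covers both diminishing-stepsize results of [5], needs no compactness for biased errors, and extends to linearly growing subgradients and noise.

## APPENDIX

*Proof of Lemma 1:* Fix $i$. By Assumption 1, $\Gamma_{k-1}(i)$ is the sum of the first $k-1$ terms of an i.i.d. Bernoulli sequence with mean $\gamma_i>0$. The strong law gives $k\alpha_{i,k}\to1/\gamma_i$, so $A=\sup_kk\alpha_{i,k}$ is finite with probability 1.

Put $e_k=k\gamma_i-1-\Gamma_{k-1}(i)$. Then $\alpha_{i,k}-1/(k\gamma_i)=\alpha_{i,k}e_k/(k\gamma_i)$, and hence

$$
r_{i,k}\le\frac{2A}{\gamma_i}\,\frac{|e_k|}{k^2}+2A\,\frac{\mu_k}k+\frac{A^2}{k^2}.
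$$

The last two terms are summable. For the first, we have

$$
\mathsf E[e_k^2]=(k-1)\gamma_i(1-\gamma_i)+(1-\gamma_i)^2\le k .
$$

Therefore $\mathsf E\big[\sum_k|e_k|/k^2\big]\le\sum_kk^{-3/2}<\infty$, and so $\sum_k|e_k|/k^2<\infty$ with probability 1. ∎
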